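# Near-Tight Gradient Complexity for Fixed-Coefficient Log-Barrier Regularization in Matrix Games and Warm-Started Extensive-Form Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent last-iterate guarantees for two-player zero-sum games add a log-barrier with coefficient $\lambda$ to the payoff and keep a dual residual below $\lambda/2$. In the local norms of the barrier, the game operator is $1$-Lipschitz whatever the size of the game, which gives the condition number $1/\lambda$. We determine how far this can be improved when losses lie in $[0,1]$ and the cost is the number of exact gradient (matrix-vector) queries. For every matrix game and every interior anchoring strategy, a deterministic algorithm reaches residual $\vartheta\lambda$ with $\mathcal O(\lambda^{-2/5}\log\frac{2}{\lambda\vartheta})$ queries, independently of the number of actions. Conversely, for small $\lambda$, every randomized algorithm needs $\Omega(\lambda^{-2/5}\log^{-1/5}\frac1\lambda)$ queries to reach residual $\lambda/2$ in the worst case, even from a warm start. As a consequence, certifying exploitability $\varepsilon\le 1/2$ by this residual in large square games with $K$ actions costs $\tilde\Theta(\min\{K,(K/\varepsilon)^{2/5}\})$ queries. In perfect-recall extensive-form games (EFGs), the optimal exponent is again $2/5$ from a warm start. Without one, we place it between $2/5$ and $7/10$.

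## 1 Introduction

Regularization makes a zero-sum game strongly monotone, and it is a standard route to last-iterate convergence. One may let the regularization coefficient vanish, or keep it fixed and move an anchoring strategy (Perolat et al., 2021; Abe et al., 2024; 2025). In both cases the dynamics pursue the equilibrium of a regularized game.

Fiegel et al. (2026) use the log-barrier for this purpose and measure progress by a residual in the local dual norm. Anonymous (2027) carries their approach over to a fixed coefficient with boosted anchors. The log-barrier regularized game appears three times in that work. The algorithm must be initialized at an approximate solution of such a game. Each epoch moves toward the solution of another. Finally, exploitability is bounded by keeping the dual residual below half of the effective coefficient.

Anonymous (2027, Lemmas 3.3 and 4.1) also proves that the whitened game operator has norm at most one when losses lie in $[0,1]$. This removes a factor $\sqrt K$ from the earlier Lipschitz constant, where $K$ is the number of actions or sequences. The regularized game therefore has local condition number $1/\lambda$, which is what extragradient analyses pay (Cen et al., 2021; Cohen et al., 2021). Yet the exploitability guarantee still carries a factor $K$. We ask: *How many evaluations of the game operator does a small dual residual require, and can an analysis based on it be free of the size of the game?* Our contributions are as follows.

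- We strengthen the operator-norm bound to a bound on the whole spectrum. The $k$-th singular value of the whitened payoff matrix is $\mathcal O(k^{-3/2})$ in matrix games and at most $1/k$ in EFGs. Both orders are attained (Lemma 3.1).
- In matrix games, $\tilde{\mathcal O}(\lambda^{-2/5})$ exact queries solve the regularized game for any interior anchor, with no dependence on $K$ (Theorem 3.4). No randomized algorithm has a better exponent (Theorem 3.5).
- In large square matrix games, the dual-residual certificate of exploitability $\varepsilon\le1/2$ costs $\tilde\Theta(\min\{K,(K/\varepsilon)^{2/5}\})$ queries (Corollary 3.6). Exploitability $\varepsilon$ itself costs only $\mathcal O(\varepsilon^{-1}\log K)$ queries (Nemirovski, 2004). Thus no choice of anchors, step sizes or schedules removes the polynomial size dependence from this certificate.
- In perfect-recall EFGs, sparse recovery restores the exponent $2/5$ from a warm start, despite the slower spectral decay. From a cold start we prove the size-free bound $\tilde{\mathcal O}(\lambda^{-7/10})$ (Theorem 4.2).

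Our algorithms are centralized, and we count queries only. We do not claim a faster rate under bandit feedback.

## 2 Preliminary and Algorithms

Quotients, logarithms, maxima and inequalities of vectors are coordinatewise. The norm $\|\cdot\|$ is Euclidean. We write $s_k(\cdot)$ for the $k$-th largest singular value and $\|\cdot\|_{\rm nuc}$ for the nuclear norm. The vector $v_I$ agrees with $v$ on $I$ and is zero elsewhere. Constants in $\mathcal O(\cdot)$ are absolute, and a tilde hides logarithmic factors.

**Games.** A profile is $w=(\mu,\nu)\in\mathcal W\subset\mathbb R_+^K$, and its expected loss is $\mu^\top A\nu$. In a matrix game, $\mathcal W$ is a product of two simplices and $A$ has entries in $[0,1]$. In a perfect-recall EFG, $\mathcal W$ is the product of the two sequence-form polytopes and $A$ is the sequence-form payoff matrix. We scale the total loss of a trajectory to lie in $[0,1]$. In both cases,
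$$A\ge0\ \text{ entrywise},\qquad \mu^\top A\nu\le1\quad\text{for all }(\mu,\nu)\in\mathcal W. \tag{1}$$
The game operator is $J=\begin{pmatrix}0&A\\-A^\top&0\end{pmatrix}$. Let $\mathcal G$ be the normal space of the affine hull of $\mathcal W$. We write $g\equiv g'$ when $g-g'\in\mathcal G$.

**Regularized Game and Dual Residual.** Let $\Phi(w)=-\sum_i\log w_i$ and $\|g\|_{*,w}^2=\sum_iw_i^2g_i^2$. For an anchor $\sigma\in\mathrm{ri}(\mathcal W)$ and a coefficient $\lambda\in(0,1]$, define
$$F_\lambda(w)=Jw+\lambda\big(\nabla\Phi(w)-\nabla\Phi(\sigma)\big),\qquad \mathrm{res}(w)=\frac1\lambda\min_{g\in\mathcal G}\|F_\lambda(w)-g\|_{*,w}.$$
The regularized equilibrium $w^\star$ is the unique interior point with $F_\lambda(w^\star)\equiv0$. Throughout, $L=\log(2+1/\lambda)>1$.

For the uniform anchor of a matrix game, $\nabla\Phi(\sigma)\equiv0$. Then $\lambda\,\mathrm{res}(w)$ is the dual norm of the projected residual of Anonymous (2027) at level $\alpha=\lambda$. That work initializes with $\mathrm{res}\le1/8$ and maintains $\mathrm{res}\le1/2$. Its Lemma 3.1 then bounds the exploitability by $2K\lambda$.

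**Gradient Queries.** The algorithm knows $\mathcal W$, $\sigma$ and $\lambda$. A query submits any $v\in\mathbb R^K$ and receives $Jv$ exactly. This is the two-sided oracle of Kornowski & Shamir (2026). In a matrix game, a query is a linear combination of the gradients at two profiles. In an EFG, it is one traversal of the tree, and $v$ need not be a profile. Computation between queries is free.

**Distance.** We use the symmetrized Bregman divergence
$$\mathsf D(w,w')=\langle\nabla\Phi(w)-\nabla\Phi(w'),w-w'\rangle=\sum_id(w_i'/w_i),\qquad d(t)=\frac{(t-1)^2}{t}.$$
It is convex in each argument and invariant under rescaling of coordinates. A *warm start* is a profile $w^0$ with $\mathsf D(w^0,w^\star)\le1$.

**Lemma 2.1 (Distance and Residual).** *For interior profiles $w,w',w''$:*

*(a) $\langle F_\lambda(w),w-w^\star\rangle=\lambda\mathsf D(w,w^\star)$. Moreover, $\mathsf D(\sigma,w^\star)\le1/\lambda$ and $w^\star\le(2+1/\lambda)\sigma$.*

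*(b) If $\mathrm{res}(w)\le r<1$, then $\mathsf D(w,w^\star)\le r^2/(1-r)$.*

*(c) If $\mathsf D(w,w^\star)\le1/2$, then $\mathrm{res}(w)\le3\sqrt{\mathsf D(w,w^\star)}/\lambda$.*

*(d) $\|\log(w/w')\|^2\le\mathsf D(w,w')$. If $\mathsf D(w,w')\le1$, then $\mathsf D(w,w'')\le2+3\mathsf D(w',w'')$.*

On its high-probability event, the algorithm of Anonymous (2027) begins each epoch with $\mathrm{res}\le1/2$ for that epoch's regularized game (see Lemmas D.2 and H.3 there). By part (b), these epochs are warm-started.

**Whitened Coordinates and Models.** Fix $w^0\in\mathrm{ri}(\mathcal W)$ and let $W_0=\mathrm{Diag}(w^0)$. Put
$$x=w/w^0,\qquad S=W_0JW_0,\qquad f(x)=W_0F_\lambda(W_0x).$$
Then $f(x)-Sx$ is known, and a product with $S$ costs one query. A known skew-symmetric matrix $M$ is a *$\delta$-model at $w^0$* if
$$S-M=\Xi_1+\Xi_2\quad\text{with}\quad\|\Xi_1\|_{\rm nuc}\le\delta,\quad\|\Xi_2\|_{\rm op}\le\lambda.$$

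**Algorithms.** Both algorithms take an implicit step on a model of the game and then test it. A failed test improves the model, following the "smooth until proven guilty" principle of Karmarkar et al. (2025). Each implicit step is a strictly monotone variational inequality whose regularizer is steep at the boundary, so it has a unique interior solution.

> **Algorithm 1: Extragradient with Coordinate Release**
>
> **Input:** $w^0$ and a $\delta$-model $M$ at $w^0$, with $\delta>0$.
> Set $\gamma=\lambda+\sqrt{\delta\lambda}$, $z=\mathbf 1$, $I=[K]$ and $\mathcal V=\{0\}$. Whenever a vector is added to the subspace $\mathcal V$, query its product with $S$.
>
> **Repeat** until the recorded weights sum to at least $4\gamma/\lambda$:
> 1. Let $P$ be the orthogonal projection onto $\mathcal V^\perp$, and let $\Xi=P(S-M)P$. Find $x$ with $W_0x\in\mathrm{ri}(\mathcal W)$ and
> $$f(x)-\Xi(x-z)+\gamma(x-z)_I\in W_0\mathcal G.$$
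> Set $\Delta=(x-z)_I$ and $e=\Xi(x-z)$.
> 2. If $\|e\|>\gamma\|\Delta\|$, *reject*: add $P\Delta$ and $e$ to $\mathcal V$.
> 3. Otherwise *accept*. Let $v=e/\gamma-\Delta$, and let $a\in(0,1]$ be maximal with $z-av\le2\cdot\mathbf 1$. Set $z\leftarrow z-av$ and record $x$ with weight $a$. Then *release* each $i\in I$ with $z_i=2$: delete it from $I$ and add the $i$-th basis vector to $\mathcal V$.
>
> **Output:** $W_0$ times the weighted average of the recorded points.

The second algorithm is for matrix games. For positive vectors, let $\mathrm{KL}(p,q)=\sum_i(p_i\log(p_i/q_i)-p_i+q_i)$.

> **Algorithm 2: Entropic Extragradient with a Running-Maximum Penalty**
>
> **Input:** an integer $T\ge1$.
> Set $\rho=L^2/T$, $\bar\eta=1/(10\sqrt\rho)$, $z=u=\sigma$ and $\hat A=0$. Let $E$ denote the game operator of $A-\hat A$.
>
> **Repeat** until $T$ steps with $\eta=\bar\eta$ have been accepted:
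> 1. For $\eta\in[0,\bar\eta]$, let $w(\eta)\in\mathrm{ri}(\mathcal W)$ solve
> $$\eta\big(F_\lambda(w)-E(w-z)\big)+\log\frac wz+\log\frac{\max\{w,u\}}u\equiv0.$$
> Take $\eta=\bar\eta$ if $\mathrm{KL}(w(\bar\eta),z)\le\rho$. Otherwise take $\eta$ with $\mathrm{KL}(w(\eta),z)=\rho$. Set $w=w(\eta)$, $\kappa=\mathrm{KL}(w,z)$ and $e=E(w-z)$.
> 2. If $\sum_iw_ie_i^2>50\rho\kappa$, *reject*: update $\hat A$ as in Lemma D.2.
> 3. Otherwise *accept*. Record $w$ with weight $\eta$, set $z_i\propto w_i\exp(-\eta e_i)$ in each simplex, and set $u\leftarrow\max\{u,w\}$.
>
> **Output:** the weighted average of the recorded points.

## 3 Gradient Complexity in Matrix Games

### 3.1 Bounding the Spectrum of the Whitened Game Operator

The matrix $S$ has off-diagonal blocks $B$ and $-B^\top$, where $B=\mathrm{Diag}(\mu^0)A\,\mathrm{Diag}(\nu^0)$. Only a few of its singular values can be large.

**Lemma 3.1 (Spectrum of the Whitened Payoff Matrix).** *Under (1), $\|B\|_{\rm nuc}\le1$, and hence $s_k(B)\le1/k$. In a matrix game, $s_{2k}(B)\le k^{-3/2}$, and $k$ queries give a $2k^{-1/2}$-model at any $w^0$. The order $1/k$ is attained in EFGs, and the order $k^{-3/2}$ is attained in matrix games.*

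This explains the exponent. After $k$ directions are learned, the remaining condition number is about $k^{-3/2}/\lambda$. The two costs balance at $k=\lambda^{-2/5}$. The difficulty is that the local norm, and with it the directions to be learned, changes as the strategy moves.

### 3.2 Halving the Distance to the Regularized Equilibrium

**Proposition 3.2 (Distance Halving).** *Consider a matrix game or an EFG, and let $D=\mathsf D(w^0,w^\star)$. Algorithm 1 makes $\mathcal O(1+D+\sqrt{\delta/\lambda})$ queries and returns $\bar w$ with $\mathsf D(\bar w,w^\star)\le D/2$.*

The algorithm does not need to know $D$. It freezes the norm at $w^0$, where the squared distance to $w^\star$ can be of order $D^2$. It avoids this loss by never letting the center $z$ exceed $2$. A coordinate that reaches $2$ is learned by one query and is treated implicitly from then on. A single potential bounds both the error and the number of such coordinates.

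### 3.3 Size-Free Upper Bound

By Proposition 3.2, it suffices to come within distance $\tilde{\mathcal O}(\lambda^{-2/5})$ of $w^\star$. The anchor may be at distance of order $1/\lambda$, and Algorithm 2 closes this gap.

**Proposition 3.3 (Global Phase).** *In a matrix game, Algorithm 2 makes $\mathcal O(T)$ queries and returns $\bar w$ with $\mathsf D(\bar w,w^\star)\le40L^2/(\lambda T^{3/2})$.*

The rate $T^{-3/2}$ is the one Karmarkar et al. (2026) obtain for unregularized games. We need it with a barrier term and without dependence on $K$, so we give a separate proof. The penalty in Step 1 keeps the total mass of the running maximum $u$ at $\mathcal O(L)$. One weighted Frobenius norm then pays for all model updates.

**Theorem 3.4 (Upper Bound in Matrix Games).** *Let $\lambda\in(0,1]$ and $\vartheta\in(0,1/2]$. There is a deterministic algorithm that, for every matrix game with entries in $[0,1]$ and every interior anchor, returns $w$ with $\mathrm{res}(w)\le\vartheta$ after*
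$$\mathcal O\Big(\lambda^{-2/5}\log\frac2{\lambda\vartheta}\Big)$$
*queries.*

Proposition 3.3 alone would need about $\lambda^{-2/3}$ queries to guarantee a warm start. The exponent $2/5$ comes from stopping it while up to $\tilde{\mathcal O}(\lambda^{-2/5})$ coordinates are still off by a constant factor.

### 3.4 Constant-Probability Lower Bound

**Theorem 3.5 (Lower Bound).** *There are absolute constants $c>0$ and $N_0$ with the following property. Let $N\ge N_0$ and $\lambda\le1/(8N)$, and consider $N\times N$ games with entries in $[0,1]$ and the uniform anchor. Suppose that a randomized algorithm makes at most $T$ queries and, on every such game, returns $w$ with $\mathrm{res}(w)\le1/2$ with probability at least $2/3$. Then*
$$T\ge c\min\big\{N,\ \lambda^{-2/5}\log^{-1/5}(1/\lambda)\big\}.$$
*This holds even if the algorithm is given a profile $w^0$ with $\mathsf D(w^0,w^\star)\le10^{-3}$.*

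The proof places a Gaussian linear system on about $\lambda^{-2/5}$ actions and pads the game with inferior actions. A small residual would solve this system. We show that solving it takes a constant fraction of the queries needed to read its matrix.

**Corollary 3.6 (Cost of the Dual-Residual Certificate).** *Let $K=2N\ge2N_0$ and $\varepsilon\in(0,1/2]$. Take the uniform anchor and $\lambda=\varepsilon/(2K)$, the level at which the residual certifies exploitability $\varepsilon$. The worst-case number of queries needed to reach $\mathrm{res}\le1/2$ in $N\times N$ games is*
$$\tilde\Theta\big(\min\{K,(K/\varepsilon)^{2/5}\}\big).$$

Indeed, $\lambda\le1/(8N)$, so Theorem 3.5 applies. The upper bound follows from Theorem 3.4 and the fact that $N$ queries reveal $A$. At constant $\varepsilon$, the certificate costs $\tilde\Theta(K^{2/5})$ queries, while an $\varepsilon$-equilibrium costs $\mathcal O(\log K)$.

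## 4 Gradient Complexity in Extensive-Form Games

By Lemma 3.1, the zero matrix is a $2$-model in every EFG. Proposition 3.2 therefore halves the distance from a warm start with $\mathcal O(\lambda^{-1/2})$ queries. The singular values may decay as slowly as $1/k$, so we use sparsity to go further. The rows of $B$ have total $\ell_1$-norm at most one, and each query measures all of them at once.

**Lemma 4.1 (Model by Sparse Recovery).** *Under (1), $k+1$ queries give an $\mathcal O(\sqrt{L/k})$-model at any $w^0$.*

**Theorem 4.2 (Upper Bounds in EFGs).** *Consider a perfect-recall EFG with total loss in $[0,1]$, an interior anchor, $\lambda\in(0,1]$ and $\vartheta\in(0,1/2]$.*

*(a) From a warm start, a deterministic algorithm reaches $\mathrm{res}\le\vartheta$ with $\mathcal O(\lambda^{-2/5}L^{1/5}\log\frac2{\lambda\vartheta})$ queries.*

*(b) A deterministic algorithm finds a warm start with $\mathcal O(\lambda^{-7/10}L^{11/5})$ queries.*

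Neither bound depends on the depth or on the number of sequences. Matrix games are EFGs, so Theorem 3.5 shows that the exponent in (a) is optimal. We do not know whether the exponent in (b) is.

## 5 Conclusions

The size-free Lipschitz constant of log-barrier geometry is the first term of a rapidly decaying spectrum. Using the rest of it, together with sparse recovery in EFGs, gives the query complexity $\tilde\Theta(\lambda^{-2/5})$ for matrix games and for warm-started EFGs. The same exponent limits the approach: in large square matrix games, certifying a constant exploitability through the dual residual takes $\tilde\Theta(K^{2/5})$ queries. The cold-start exponent in EFGs remains open between $2/5$ and $7/10$.

## A Related Works

**Regularized Games.** Anchored regularization with a fixed coefficient is developed by Perolat et al. (2021) and Abe et al. (2024; 2025). Extragradient methods converge linearly on regularized games, at a cost proportional to the condition number (Cen et al., 2021; Cohen et al., 2021). The dual residual for the log-barrier is due to Fiegel et al. (2026), and the size-free operator-norm bound is due to Anonymous (2027). We know of no earlier characterization of the query complexity of the log-barrier problem.

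**Upper Bounds with Matrix-Vector Queries.** The closest algorithms are those of Karmarkar et al. (2025; 2026). The latter reaches exploitability $\varepsilon$ in matrix games with $\tilde{\mathcal O}(\varepsilon^{-2/3})$ queries. From these works we take the idea of charging failed smoothness tests to a Schatten norm. Learning a model from failed steps also appears in Jiang et al. (2023). Our acceptance tests are of the hybrid proximal extragradient type (Solodov & Svaiter, 1999), and choosing a step size by its movement follows Monteiro & Svaiter (2012). The ingredients added here are coordinate release, the running-maximum penalty and the nuclear-norm models.

**Lower Bounds with Matrix-Vector Queries.** Hadiji et al. (2023) prove logarithmic lower bounds for exploitability, and Kornowski & Shamir (2026) prove $\tilde\Omega(\varepsilon^{-2/3})$ for deterministic algorithms. Wu & Fang (2026) treat randomized algorithms by embedding linear systems in games, as we do. Lemma E.1 adapts the smallest-eigenvalue argument of Braverman et al. (2020) to two-sided queries. Bounds on exploitability cannot give Theorem 3.5 at $\lambda\asymp1/K$, where the certified exploitability is a constant.

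## B Proof for Sections 2 and 3.1: Distance, Residual and Spectrum

**Proof of Lemma 3.1.** The nuclear norm of a matrix is at most the sum of the Euclidean norms of its rows. By (1), the entries of $B$ are nonnegative and sum to at most one. Hence $\|B\|_{\rm nuc}\le1$ and $s_k(B)\le1/k$.

In a matrix game, query the $k$ columns with the largest $\nu^0_j$, or all columns if there are fewer. Let $\hat B$ agree with $B$ on these columns and vanish elsewhere. The other columns have $\nu_j^0\le1/k$, so the squares of their weights sum to at most $1/k$. Row $i$ of $B-\hat B$ thus has norm at most $\mu_i^0k^{-1/2}$, and $\|B-\hat B\|_{\rm nuc}\le k^{-1/2}$.

The skew-symmetric matrix with blocks $\hat B$ and $-\hat B^\top$ is therefore a $2k^{-1/2}$-model. Since $\hat B$ has rank at most $k$, we also have $s_{2k}(B)\le s_k(B-\hat B)\le k^{-3/2}$.

For sharpness in matrix games, let $H$ be a Hadamard matrix of order $n$. Take $A=(\mathbf 1\mathbf 1^\top+H)/2$ and uniform strategies. Then $B$ is a rank-one perturbation of $H/(2n^2)$, so $s_{n-1}(B)\ge n^{-3/2}/2$.

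For EFGs, let chance publicly draw one of $k$ states uniformly. Give each player two actions, and let every loss be one. Under uniform play, $B$ has $k$ diagonal $2\times2$ blocks with entries $1/(4k)$. So $s_k(B)=1/(2k)$. □

**Proof of Lemma 2.1.** (a) The identity follows from $F_\lambda(w^\star)\equiv0$ and the skew-symmetry of $J$. At $w=\sigma$, its left side is $-\langle J\sigma,w^\star\rangle$. This is a difference of two expected losses, so it is at most one. The coordinate bound follows from $d(t)\ge t-2$.

(b) Let $t=w^\star/w$ and $h=\|t-\mathbf 1\|$. By (a) and the Cauchy–Schwarz inequality, $\mathsf D(w,w^\star)\le rh$. Since $t_i\le1+h$, also $\mathsf D(w,w^\star)\ge h^2/(1+h)$. Thus $h\le r/(1-r)$, which gives the claim.

(c) Here every $t_i$ lies in $[1/2,2]$. So $\|t-\mathbf 1\|^2$ and $\|1/t-\mathbf 1\|^2$ are at most $2\mathsf D(w,w^\star)$. The whitened operator at $w$ has norm at most one. Hence
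$$\lambda\,\mathrm{res}(w)\le\|F_\lambda(w)-F_\lambda(w^\star)\|_{*,w}\le\|t-\mathbf 1\|+\lambda\|1/t-\mathbf 1\|\le3\sqrt{\mathsf D(w,w^\star)}.$$

(d) We have $d(t)=4\sinh^2(\frac12\log t)\ge\log^2t$. The addition formula for $\sinh$ gives $d(tt')\le2d(t)+2d(t')+d(t)d(t')$. Summing over coordinates proves both claims. □

## C Proof for Section 3.2: Extragradient with Coordinate Release

**Proof of Proposition 3.2.** Let $x^\star=w^\star/w^0$, so that $D=\sum_id(x_i^\star)$.

*Step 1: The algorithm can be implemented.* Write $\Xi_0=S-M$. The queries reveal $\Xi_0(\mathrm{Id}-P)$, and by skew-symmetry also $(\mathrm{Id}-P)\Xi_0$. Hence the skew-symmetric matrix
$$S-\Xi=M+\Xi_0(\mathrm{Id}-P)+(\mathrm{Id}-P)\Xi_0P$$
is known. One query gives $\Xi z$, after which the implicit equation is fully known. A second query gives $e$.

The basis vectors outside $I$ lie in $\mathcal V$. So $e=\Xi\Delta$, and both $e$ and $v$ are supported on $I$. Since $z_i<2$ on $I$, the weight $a$ is positive. Every step with $a<1$ releases a coordinate, and released coordinates keep the value $z_i=2$.

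*Step 2: There are few rejections.* At the $j$-th rejection, put $p_j=P\Delta/\|P\Delta\|$ and $q_j=e/\|e\|$. Both are orthogonal to the current $\mathcal V$ and are then added to it. So $(p_j)$ and $(q_j)$ are orthonormal families. Moreover,
$$\langle q_j,\Xi_0p_j\rangle=\|e\|/\|P\Delta\|>\gamma.$$
After $m$ rejections, the definition of a $\delta$-model gives
$$m\gamma\le\sum_{j\le m}\langle q_j,\Xi_0p_j\rangle\le\delta+m\lambda.$$
Thus $m\le\sqrt{\delta/\lambda}$.

*Step 3: Accepted steps decrease a potential.* The implicit equation says that $f(x)-\gamma v\in W_0\mathcal G$. By Lemma 2.1(a), $\langle v,x-x^\star\rangle=(\lambda/\gamma)\mathsf D(x,x^\star)$. Let $z^+=z-av$. Using $\langle v,x-z\rangle=\langle v,\Delta\rangle$ and $a\le1$, we get
$$\begin{aligned}\tfrac12\|z-x^\star\|^2-\tfrac12\|z^+-x^\star\|^2&=a\langle v,x-x^\star\rangle-a\langle v,\Delta\rangle-\tfrac{a^2}2\|v\|^2\\&\ge a\langle v,x-x^\star\rangle+\tfrac a2\big(\|\Delta\|^2-\|v+\Delta\|^2\big).\end{aligned}$$
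The last term is nonnegative, because $v+\Delta=e/\gamma$ and the step was accepted. Summing over the accepted steps so far gives
$$\frac\lambda\gamma\sum_ja_j\mathsf D(x_j,x^\star)\le\sum_i\varphi(z_i,x_i^\star),\qquad\varphi(\zeta,t)=\tfrac12(1-t)^2-\tfrac12(\zeta-t)^2. \tag{2}$$

*Step 4: The potential is controlled by $D$.* For every $t>0$,
$$2d(t)-\varphi(2,t)=t+\frac2t-\frac52\ge2\sqrt2-\frac52>0.3.$$
Now let $\zeta\le2$. If $t\ge2$, then $\varphi(\zeta,t)\le\varphi(2,t)\le2d(t)$. If $t\le2$, then $\varphi(\zeta,t)\le(1-t)^2/2\le d(t)$. So (2) gives, at all times,
$$\frac\lambda\gamma\sum_ja_j\mathsf D(x_j,x^\star)+0.3\,(K-|I|)\le2D. \tag{3}$$

By (3), there are at most $7D$ releases, and hence at most $7D$ steps with $a<1$. At most $4\gamma/\lambda+1=5+4\sqrt{\delta/\lambda}$ steps have $a=1$. Together with Step 2, this proves termination and the query bound. At termination $\sum_ja_j\ge4\gamma/\lambda$, so (3) and convexity give $\mathsf D(\bar w,w^\star)\le D/2$. □

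## D Proof for Section 3.3: The Running-Maximum Penalty

The entries of $\hat A$ will always lie in $[0,1]$, so $|E_{ij}|\le1$. Each coordinate of $e=E(w-z)$ involves only one simplex. Pinsker's inequality therefore gives
$$\|e\|_\infty\le\sqrt{2\kappa},\qquad\eta\|e\|_\infty\le\sqrt2/10. \tag{4}$$

**Lemma D.1 (Accepted Steps).** *Step 1 of Algorithm 2 is well defined and uses two queries. At all times, $z\le2u$, $\|u\|_1\le11L$, and*
$$\sum_{\text{accepted }j}\Big(\lambda\eta_j\mathsf D(w_j,w^\star)+\frac{\kappa_j}2\Big)\le4L. \tag{5}$$

*Proof.* Consider an accepted step, and let $z^+,u^+$ be the updated values. Use $\exp(-t)\le1-t+t^2$ for $|t|\le1$ and $\log(1+t)\le t$ in each simplex. This gives
$$\mathrm{KL}(w,z^+)\le\eta^2\sum_iw_ie_i^2\le\kappa/2. \tag{6}$$
By (4), $z^+\le\exp(2\eta\|e\|_\infty)\,w\le2u^+$.

Next we check Step 1. Once $Ez$ has been queried, the map $V(w)=F_\lambda(w)-E(w-z)$ is known and monotone. A second query gives $e$. The entropy is $1$-strongly convex on $\mathcal W$, so
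$$\|w(\eta')-w(\eta)\|\le|\eta'-\eta|\,\|V(w(\eta))\|.$$
In particular, $w(\cdot)$ is continuous.

The point $w(0)$ minimizes $\mathrm{KL}(w,z)+\mathrm{KL}(\max\{w,u\},u)$ over $\mathcal W$. Compare it with the last accepted point, or with $\sigma$ if there is none. That point is at most $u$, so (6) gives $\mathrm{KL}(w(0),z)\le\rho/2$. The required $\eta>0$ exists by the intermediate value theorem.

The implicit equation and the update of $z$ give
$$\log(z/z^+)\equiv\eta F_\lambda(w)+\log(u^+/u).$$
Take the inner product with $w-w^\star$. By (6), the left side satisfies
$$\begin{aligned}\langle\log(z/z^+),w-w^\star\rangle&=\mathrm{KL}(w^\star,z)-\mathrm{KL}(w^\star,z^+)+\mathrm{KL}(w,z^+)-\kappa\\&\le\mathrm{KL}(w^\star,z)-\mathrm{KL}(w^\star,z^+)-\kappa/2.\end{aligned}$$
Wherever $u_i^+\ne u_i$, we have $w_i=u_i^+$. Also $u_i^+\log(u_i^+/u_i)\ge u_i^+-u_i$. Hence
$$\langle\log(u^+/u),w-w^\star\rangle\ge\mathrm{KL}(w^\star,u^+)-\mathrm{KL}(w^\star,u).$$
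By Lemma 2.1(a), the nonnegative potential $\Psi=\mathrm{KL}(w^\star,z)+\mathrm{KL}(w^\star,u)$ thus falls by at least $\lambda\eta\mathsf D(w,w^\star)+\kappa/2$. The same lemma bounds its initial value by $2\mathrm{KL}(w^\star,\sigma)\le4L$. This proves (5).

Finally, let $U=\|u\|_1$. The log-sum inequality and $\log(U/4)\le U/4-1$ give
$$4L\ge\mathrm{KL}(w^\star,u)\ge2\log(2/U)-2+U\ge U/2-2\log2.$$
So $U\le11L$. □

Write $u=(u^{\min},u^{\max})$ for the two blocks of $u$, and define
$$C=\mathrm{Diag}(u^{\min})^{1/2}(A-\hat A)\,\mathrm{Diag}(u^{\max})^{1/2}.$$

**Lemma D.2 (Rejected Steps).** *After a rejection, one more query gives a new $\hat A$ with entries in $[0,1]$ that lowers $\|C\|_F^2$ by at least $\rho/5$.*

*Proof.* Split $w-z=\Delta+\chi$, where $\Delta=\min\{w,2z\}-z$ and $\chi=(w-2z)_+$. The function $t\log t-t+1$ has second derivative at least $1/2$ on $(0,2]$ and first derivative at least $1/2$ on $[2,\infty)$. So it is at least $\frac14(\min\{t,2\}-1)^2+\frac12(t-2)_+$. Therefore
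$$\sum_i\Delta_i^2/z_i\le4\kappa,\qquad\|\chi\|_1\le2\kappa.$$
Now use $w\le2z+\chi$, the bound (4), $\|E\chi\|_\infty\le2\kappa$ and $\|z\|_1=2$:
$$50\rho\kappa<\sum_iw_ie_i^2\le2\sum_iz_ie_i^2+4\kappa^2\le4\sum_iz_i(E\Delta)_i^2+36\kappa^2.$$
Since $\kappa\le\rho$ and $z\le2u$, it follows that
$$\sum_iu_i(E\Delta)_i^2>\frac74\rho\kappa\ge\frac\rho5\sum_i\frac{\Delta_i^2}{u_i}.$$
With $(p,q)=\Delta/\sqrt u$, this reads $\|Cq\|^2+\|C^\top p\|^2>\frac\rho5(\|p\|^2+\|q\|^2)$. The query $\Delta$ reveals both products.

Suppose that $\|Cq\|^2>\frac\rho5\|q\|^2$; the other case is symmetric. Add to $\hat A$ the known rank-one matrix that turns $C$ into $C-Cqq^\top/\|q\|^2$. This lowers $\|C\|_F^2$ by $\|Cq\|^2/\|q\|^2>\rho/5$. Then clip the entries of $\hat A$ to $[0,1]$, which does not increase any $|A_{ij}-\hat A_{ij}|$. □

**Proof of Proposition 3.3.** Initially $\|C\|_F^2\le1=\|u^{\min}\|_1\|u^{\max}\|_1$. An accepted step raises $\|C\|_F^2$ by at most the increase of this product. By Lemma D.1, the product never exceeds $(11L/2)^2$. So Lemma D.2 allows at most $5(11L/2)^2/\rho\le152T$ rejections.

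An accepted step with $\eta<\bar\eta$ has $\kappa=\rho$. By (5), there are at most $8L/\rho\le8T$ such steps. The algorithm therefore stops after $\mathcal O(T)$ queries.

At that time $\sum_j\eta_j\ge T\bar\eta=T^{3/2}/(10L)$. The distance bound follows from (5) and convexity. □

**Proof of Theorem 3.4.** Run Algorithm 2 with $T=\lceil\lambda^{-2/5}L\rceil$. Its output is at distance $D_0\le40\lambda^{-2/5}L^{1/2}$ from $w^\star$.

Then run Algorithm 1 repeatedly. Before each run, build the model of Lemma 3.1 at the current point with $k=\lceil\lambda^{-2/5}\rceil$, so that $\sqrt{\delta/\lambda}\le\sqrt2\lambda^{-2/5}$. By Proposition 3.2, the $j$-th run costs $\mathcal O(\lambda^{-2/5}+2^{-j}D_0)$ queries.

After $\mathcal O(\log\frac2{\lambda\vartheta})$ runs, the distance is at most $(\lambda\vartheta/3)^2$. Lemma 2.1(c) then gives $\mathrm{res}\le\vartheta$. Since $L\le\log\frac2{\lambda\vartheta}$, the total cost is as stated. □

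## E Proof for Section 3.4: Constant-Probability Lower Bound

Let $Z_m$ be an $m\times m$ matrix of independent standard real Gaussians. We use the limit law of Edelman (1988): for every fixed $t>0$,
$$\lim_{m\to\infty}\mathbb P\big(\sqrt m\,s_m(Z_m)\le t\big)=1-\exp(-t-t^2/2). \tag{7}$$

**Lemma E.1 (Gaussian Linear Systems).** *Fix $C_0\ge1$, and let $m$ be large enough in terms of $C_0$. Let $Z=Z_m$ and $b\sim\mathcal N(0,\mathrm{Id}_m)$ be independent. Suppose that an algorithm sees $b$, makes at most $m/4-1$ adaptive queries $(x,y)\mapsto(Zy,Z^\top x)$, and outputs $\hat y$. Then the event*
$$\mathcal S=\big\{\|\hat y\|\le C_0\sqrt m,\ \ \|Z\hat y+b\|\le0.01\big\}$$
*has probability at most $0.08$.*

*Proof.* Fix the internal randomness of the algorithm, and add $\hat y$ as a last query. Let $X$ and $Y$ be the spans of the left and right query vectors. Reveal $Z$ on the larger space $\bar Y=Y+Z^\top X$ as well. Let $\mathcal F$ be generated by $b$ and all these answers. Then $\mathcal S\in\mathcal F$, and $m'=m-\dim\bar Y\ge m/2$.

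The answers are adaptively chosen linear measurements of a Gaussian matrix. So, given $\mathcal F$, the compression of $Z$ from $\bar Y^\perp$ to $X^\perp$ is a standard Gaussian matrix. Also $Z\bar Y^\perp\subseteq X^\perp$, because $Z^\top X\subseteq\bar Y$.

Almost surely $Z$ is invertible, so the $\mathcal F$-measurable space $(Z\bar Y)^\perp$ has dimension $m'$. Let $Z'$ be the compression of $Z$ from $\bar Y^\perp$ to $(Z\bar Y)^\perp$. Given $\mathcal F$, its columns are independent centered Gaussians with a common covariance $\Sigma\preceq\mathrm{Id}$. Thus $Z'$ has the law of $\Sigma^{1/2}Z_{m'}$, whose least singular value is at most that of $Z_{m'}$.

For any unit vector $y'\in\bar Y^\perp$, some $y\in\bar Y$ cancels the component of $Zy'$ in $Z\bar Y$. Then $\|Z(y'+y)\|=\|Z'y'\|$ and $\|y'+y\|\ge1$. Hence $s_m(Z)\le s_{m'}(Z')$.

Put $t=0.01/C_0$ and $\mathcal B=\{s_m(Z)\le t/\sqrt m\}$. For large $m$, (7) gives
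$$\mathbb P(\mathcal B\mid\mathcal F)\ge\min_{m/2\le j\le m}\mathbb P\big(\sqrt j\,s_j(Z_j)\le t/\sqrt2\big)\ge t/2,\qquad\mathbb P(\mathcal B)\le2t.$$
Let $\omega$ be a unit left singular vector of $Z$ for $s_m(Z)$. On $\mathcal S\cap\mathcal B$,
$$|\langle\omega,b\rangle|\le0.01+s_m(Z)\|\hat y\|\le0.02.$$
Given $Z$, the variable $\langle\omega,b\rangle$ is standard normal, so it lies in $[-0.02,0.02]$ with probability at most $0.02$. Therefore
$$\tfrac t2\,\mathbb P(\mathcal S)\le\mathbb P(\mathcal S\cap\mathcal B)\le0.02\cdot2t.\qquad\square$$

**Proof of Theorem 3.5.** For a small absolute constant $c_1>0$, let
$$n=\min\{N,\lfloor c_1\lambda^{-2/5}\log^{-1/5}(1/\lambda)\rfloor\},\qquad m=n-1.$$
Since $\lambda\le1/(8N_0)$, a large $N_0$ makes $n$ as large as needed.

*Step 1: The instance.* Let $A^0_{ij}=\frac12+\frac14\mathbf 1\{i>n\}-\frac14\mathbf 1\{j>n\}$. Let $p$ be the probability vector that equals $a$ on the first $n$ actions and $a'$ on the others, where $\lambda/a'=\lambda/a+1/4$. It exists by continuity in $a$. Since $a'\le4\lambda\le1/(2N)$, we have $1/(2n)\le a\le1/n$. Put $w^0=(p,p)$.

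Let the columns of $Q\in\mathbb R^{N\times m}$ be an orthonormal basis of the zero-sum vectors supported on the first $n$ actions. Then $Q^\top\mathbf 1=Q^\top p=0$. With $Z,b$ as in Lemma E.1 and $\tau=10^4\sqrt m$, set
$$A=A^0+A',\qquad A'=\frac{300\lambda}a\,Q\Big(\frac\tau aZQ^\top+b\mathbf 1^\top\Big).$$
One query to $Z$ simulates one query to this game.

Let $J^0,J'$ be the game operators of $A^0,A'$. The choice of $p$ gives $J^0w\equiv-\lambda\nabla\Phi(w^0)$ for all $w\in\mathcal W$. Since the anchor is uniform,
$$F_\lambda(w)\equiv J'w+\lambda\big(\nabla\Phi(w)-\nabla\Phi(w^0)\big). \tag{8}$$

*Step 2: The instance is valid and warm with probability at least $0.98$.* The nonzero entries of $QZQ^\top$ and $Qb$ are at most $2n^2$ centered Gaussians, each of variance at most one. With probability at least $1-4n^{-6}$, all are at most $4\sqrt{\log n}$ in absolute value. In that case $|A'_{ij}|=\mathcal O(\lambda n^{5/2}\sqrt{\log n})$, which is at most $1/4$ for small $c_1$. So $A$ has entries in $[0,1]$.

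The norm of a column of $Z^{-1}$ is the reciprocal of the distance from one row of $Z$ to the span of the others. By rotation invariance, $\|Z^{-1}b\|$ therefore has the law of $\|b\|/|\xi|$, with $\xi$ an independent standard normal. Hence
$$\mathbb P\big(\|Z^{-1}b\|>100\sqrt m\big)\le\frac{\mathbb E\|b\|}{100\sqrt m}\le0.01.$$

Assume that neither exceptional event occurs, and define $\tilde w=(p,\ p-\frac a\tau QZ^{-1}b)$. Then $\|\tilde w/w^0-\mathbf 1\|\le0.01$ and $J'\tilde w=0$. By (8), $\mathrm{res}(\tilde w)\le0.01$.

Both $\mathsf D(\tilde w,w^0)$ and $\mathsf D(\tilde w,w^\star)$ are thus at most $10^{-4}/0.99$, the latter by Lemma 2.1(b). Part (d) gives $\|\log(w^0/w^\star)\|\le0.021$. In particular, $\mathsf D(w^0,w^\star)\le10^{-3}$.

*Step 3: A small residual solves the linear system.* Suppose also that $w=(\mu,\nu)$ has $\mathrm{res}(w)\le1/2$. Lemma 2.1(b) and (d) give
$$\|\log(w/w^0)\|\le\sqrt{1/2}+0.021\le0.73.$$
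Since $\|\exp(v)-\mathbf 1\|\le\exp(\|v\|)-1$, we obtain
$$w^0\le2.1w,\qquad\|w/w^0-\mathbf 1\|\le1.1,\qquad\|w^0/w-\mathbf 1\|\le1.1.$$
Define $\hat y=\frac\tau aQ^\top\nu=\tau Q^\top(\nu/p-\mathbf 1)$, so that $\|\hat y\|\le1.1\tau$.

Apply $\frac a\lambda Q^\top$ to the min-player's block of (8). This map annihilates constant vectors, so the left side has norm at most $2.1\,\mathrm{res}(w)\le1.05$. The right side equals
$$300(Z\hat y+b)+Q^\top(\mathbf 1-p/\mu).$$
Hence $\|Z\hat y+b\|\le2.15/300<0.01$.

*Step 4: Conclusion.* Run the given algorithm on $A$ with the warm start $w^0$. If the instance is invalid, stop it after $T$ queries. By Steps 2 and 3, the event $\mathcal S$ of Lemma E.1 with $C_0=1.1\cdot10^4$ has probability at least $\frac23\cdot0.98>0.08$. Therefore $T>m/4-1$, which proves the theorem. □

## F Proof for Section 4: Extension to Extensive-Form Games

We use the following theorem of Kashin (1977) and Garnaev & Gluskin (1984). There is an absolute constant $C_1$ such that, for all $h,k\ge1$, some $\Omega\in\mathbb R^{k\times h}$ satisfies
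$$\|v\|\le C_1\sqrt{(1+\log h)/k}\ \|v\|_1\qquad\text{for all }v\in\ker\Omega. \tag{9}$$

**Proof of Lemma 4.1.** The query $w^0$ reveals the column sums of the nonnegative matrix $B$. Call a column *heavy* if its sum exceeds $\lambda^2$. There are $h\le\lambda^{-2}$ heavy columns. The other columns form a matrix with row sums at most $1$ and column sums at most $\lambda^2$. By the Schur test, its operator norm is at most $\lambda$. If $h=0$, the zero model suffices.

Otherwise, let $\beta_i\in\mathbb R^h$ be the heavy part of row $i$, and take $\Omega$ from (9). Then $k$ queries supported on the heavy columns reveal $\Omega\beta_i$ for all $i$ at once. Let $\hat\beta_i$ have the least $\ell_1$-norm among the vectors with these measurements. Then $\beta_i-\hat\beta_i\in\ker\Omega$ and $\|\beta_i-\hat\beta_i\|_1\le2\|\beta_i\|_1$. So
$$\sum_i\|\beta_i-\hat\beta_i\|\le2C_1\sqrt{(1+\log h)/k}\,\sum_i\|\beta_i\|_1=\mathcal O(\sqrt{L/k}).$$
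This bounds the nuclear norm of the error on the heavy columns.

Let $\hat B$ have rows $\hat\beta_i$ on the heavy columns and zeros elsewhere. The skew-symmetric matrix with blocks $\hat B$ and $-\hat B^\top$ is the required model. □

**Proof of Theorem 4.2.** Take $k=\lceil\lambda^{-2/5}L^{1/5}\rceil$ in Lemma 4.1, so that $\sqrt{\delta/\lambda}=\mathcal O(k)$. By Proposition 3.2, $j$ successive halvings from distance $D$ cost
$$\mathcal O\big(D+j\lambda^{-2/5}L^{1/5}\big) \tag{10}$$
queries. Part (a) follows from (10) and Lemma 2.1(c).

For (b), let $\theta=\lambda^{3/10}$ and $\lambda_j=\max\{\lambda,(1+\theta)^{-j}\}$. This sequence reaches $\lambda$ after $\mathcal O(L/\theta)$ stages. Let $w_j^\star$ be the regularized equilibrium for $\lambda_j$. Let $R(w)$ be the Bregman divergence of $\Phi$ from $\sigma$ to $w$, so that $\nabla R=\nabla\Phi-\nabla\Phi(\sigma)$ and $0\le R(w)\le\mathsf D(w,\sigma)$.

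Put $\Delta_j=w_{j+1}^\star-w_j^\star$. The two equilibrium conditions and the skew-symmetry of $J$ give
$$\lambda_j\langle\nabla R(w_j^\star),\Delta_j\rangle=\lambda_{j+1}\langle\nabla R(w_{j+1}^\star),\Delta_j\rangle.$$
Hence, by the convexity of $R$,
$$D_j:=\mathsf D(w_j^\star,w_{j+1}^\star)=\Big(\frac{\lambda_j}{\lambda_{j+1}}-1\Big)\langle\nabla R(w_j^\star),\Delta_j\rangle\le\theta\big(R(w_{j+1}^\star)-R(w_j^\star)\big).$$
Summing and using Lemma 2.1(a) gives $\sum_jD_j\le\theta/\lambda$.

The anchor is a warm start for $\lambda_0=1$, again by Lemma 2.1(a). By Lemma 2.1(d), a warm start for $\lambda_j$ is within distance $2+3D_j\le2+3/\lambda$ of $w_{j+1}^\star$. So $\mathcal O(L)$ halvings turn it into a warm start for $\lambda_{j+1}$. Since $\lambda_{j+1}\ge\lambda$, the bound (10) applies at every stage. The total number of queries is
$$\mathcal O\Big(\frac\theta\lambda+\frac L\theta\cdot L\cdot\lambda^{-2/5}L^{1/5}\Big)=\mathcal O\big(\lambda^{-7/10}L^{11/5}\big).\qquad\square$$
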